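\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hw}{\widehat{w}}

\begin{document}

\title{A Short Convergence Proof for Asynchronous Federated Learning Algorithms on Vertically Partitioned Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In vertical federated learning, each party owns one block of the features and trains the matching block of the model. Gu, Xu, Huo, Deng and Huang introduced asynchronous SGD, SVRG and SAGA algorithms for this setting and analyzed them under strong convexity. Their analysis uses five lemmas and a Lyapunov function over all past epochs. In this paper, we give a simpler proof. We reorder the updates in a time window so that all the sampling noise comes first, and we handle the remaining motion by one application of convexity at the end of the window. Stale reads and sequential block updates then produce a single error term, and all three guarantees follow from one scalar recursion. We recover the SGD theorem with the same learning rate and epoch bound, and the SVRG theorem under the same conditions, with a sign misprint corrected. The printed SAGA theorem needs either a normalization or a correction of its constants, and we prove both versions. The same argument gives linear convergence of the SVRG and SAGA variants at a fixed learning rate, without bounded gradients.
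\end{abstract}

\section{Introduction}

Organizations such as banks and online retailers often record different attributes of the same customers but cannot pool their records. Vertical federated learning lets them fit a joint model while each keeps its own features and weights. Since the parties run at different speeds, it is useful to let them update without waiting for one another. \citet{gu2020} proposed three algorithms of this kind, named AFSGD-VP, AFSVRG-VP and AFSAGA-VP. Their main theoretical result is a convergence guarantee for each, allowing stale reads and an irregular order of the workers.

Their proof follows the classical route for cyclic block descent \citep{beck2013}. It establishes descent at every iteration, with an error for the stale read. A further lemma transfers the block gradients to the start of the epoch, at the price of a second error. The variance-reduced variants need four more lemmas, which transfer the variance bounds in the same way and track the age of every SAGA table entry. The SAGA proof ends with a sign analysis of the coefficients in a Lyapunov inequality.

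Several related analyses are available. \citet{zhang2021} extend the same epoch framework to parties without labels. \citet{chen2020} use a Lyapunov function and assume independently activated workers. \citet{sun2017} allow deterministic block orders and delays, but use exact gradients. Stochastic cyclic methods without stale reads are treated by \citet{xu2015}, \citet{cai2023} and \citet{tran2026}. Short proofs for other delayed or aggregated methods are given by \citet{feyz2023} and \citet{zhu2026}. We know of no proof of the guarantees of \citet{gu2020} that is simpler than the original one.

Our proof uses neither descent along the actual iterates nor a transfer lemma. It builds on the following earlier ideas. Comparing an epoch with an \emph{implicit} gradient step comes from the analysis of random reshuffling by \citet{mishchenko2020}. Auxiliary sequences are a familiar tool for asynchronous methods \citep{mania2017}, and separating a noise step from a gradient step is familiar from Langevin sampling \citep{durmus2019}. The second-moment bound and the one-step table recursion are standard for variance reduction \citep{johnson2013,defazio2014,hofmann2015}. Induction against a geometric bound is standard for delayed recursions \citep{feyz2023}. Our contributions are the following.
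\begin{enumerate}[leftmargin=0.25in]
\item We prove one inequality (Lemma~\ref{lem:window}) for arbitrary unbiased block gradients, by applying the noise first and using convexity once. The AFSGD-VP theorem follows by iterating it.
\item We derive the AFSVRG-VP and AFSAGA-VP guarantees from the same inequality by short inductions. No Lyapunov function or distribution of table ages is needed.
\end{enumerate}

\noindent\textbf{Notations.} The symbols below are used throughout.
\begin{description}[leftmargin=4.6em,style=nextline,itemsep=0pt]
\item[$q,\ l$] The numbers of workers and of samples.
\item[$\nabla_\ell f$] The gradient of $f$, with the coordinates outside block $\ell$ set to zero.
\item[$\psi(t)$] The worker that performs iteration $t$.
\item[$\hw_t$] The possibly stale model read at iteration $t$.
\item[$\upsilon(t)$] The number of epochs completed by the updates that produce $w_t$.
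\item[$e_t$] The expected error $\E f(w_t)-f(w^*)$, where $w^*$ minimizes $f$.
\end{description}

\section{Asynchronous Federated Learning on Vertically Partitioned Data}

This section recalls the problem and writes the three algorithms as one iteration.

\subsection{Problem Statement}

The task is to minimize
\[
f(w)=\frac1l\sum_{i=1}^l f_i(w),\qquad w\in\mathbb{R}^d,
\]
where $f_i$ is the regularized loss of sample $i$. The coordinates are divided into $q$ blocks, and only worker $\ell$ changes block $\ell$. The protocols by which the workers aggregate inner products return exact sums, so they play no role in convergence.

\subsection{Algorithms}

At iteration $t$, worker $\ell=\psi(t)$ draws an index $i_t$ and reads a model that lacks the updates in a set $D(t)\subseteq\{0,\dots,t-1\}$. The iteration is
\begin{gather*}
w_{t+1}=w_t-\gamma v_t,\qquad \hw_t=w_t+\gamma\sum_{u\in D(t)}v_u,\\
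v_t=\nabla_\ell f_{i_t}(\hw_t)-\alpha^\ell_{i_t}+\frac1l\sum_{i=1}^l\alpha_i^\ell .
\end{gather*}
The algorithms differ in the table $(\alpha_i^\ell)_{i\le l}$ used by worker $\ell$.

\smallskip
\noindent\textbf{AFSGD-VP:} The table is zero.

\smallskip
\noindent\textbf{AFSVRG-VP:} Outer loop $s$ restarts the counter at the snapshot $w_0=w^s$ and fixes $\alpha_i^\ell=\nabla_\ell f_i(w_0)$. Its last iterate is the next snapshot $w^{s+1}$.

\smallskip
\noindent\textbf{AFSAGA-VP:} Initially $\alpha_i^\ell=\nabla_\ell f_i(w_0)$. After computing $v_t$, the worker overwrites $\alpha_{i_t}^\ell$ with $\nabla_\ell f_{i_t}(\hw_t)$.

\smallskip
As in the proofs of \citet{gu2020}, the schedule $(\psi,D)$ is treated as fixed, and $i_t$ is uniform and independent of the past. Hence the conditional mean of $v_t$ given the past is
\[
b_t=\nabla_{\psi(t)}f(\hw_t).
\]

\section{Theoretical Analyses}

We list the assumptions, explain the idea of the proof, and state the results. The proofs are in the Appendix.

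\subsection{Preliminaries}

\begin{assumption}[Strong convexity]\label{a:sc}
Every $f_i$ is differentiable and $\mu$-strongly convex, with $\mu>0$.
\end{assumption}

\begin{assumption}[Smoothness]\label{a:sm}
Every $\nabla f_i$ is $L$-Lipschitz, and every $\nabla_\ell f_i$ is $L_{\max}$-Lipschitz in the variables of block $\ell$.
\end{assumption}

\begin{assumption}[Bounded block gradients]\label{a:G}
For all $i$ and $\ell$, the bound $\|\nabla_\ell f_i(w)\|^2\le G$ holds at all the points $w_t$ and $\hw_t$.
\end{assumption}

We impose the last bound only along the run, because no strongly convex function satisfies it on all of $\mathbb{R}^d$. Assumptions~\ref{a:sc} and~\ref{a:sm} have the textbook consequences $\mu\le\min\{L,L_{\max}\}$ and
\begin{gather}
\frac\mu2\|w-w^*\|^2\le f(w)-f(w^*)\le\frac1{2\mu}\|\nabla f(w)\|^2,\label{eq:sc}\\
f(w+\Delta)\le f(w)+\langle\nabla f(w),\Delta\rangle+\frac{L_{\max}}2\|\Delta\|^2
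\quad\text{if $\Delta$ is supported on one block.}\label{eq:sm}
\end{gather}

Let $K(t)$ be the shortest interval of iterations that starts at $t$ and in which every worker occurs. The epochs are $K(t_0),K(t_1),\dots$, where $t_0=0$ and $t_{k+1}=t_k+|K(t_k)|$. Thus $\upsilon(t)=\max\{k:t_k\le t\}$.

\begin{assumption}[Bounded imbalance]\label{a:K}
Every $K(t)$ exists, and no worker occurs in it more than $\eta_1$ times.
\end{assumption}

\begin{assumption}[Bounded delay]\label{a:tau}
For some integer $\tau$ and all $t$, $D(t)\subseteq\{t-\tau,\dots,t-1\}$.
\end{assumption}

\begin{assumption}[Bounded missed updates]\label{a:D}
No worker occurs more than $\eta_2$ times in any $D(t)$.
\end{assumption}

For AFSVRG-VP, each inner loop is an initial segment of such a schedule. Assumptions~\ref{a:sc}, \ref{a:sm} and \ref{a:K}--\ref{a:D} are in force throughout, and we say explicitly when Assumption~\ref{a:G} is used. The results involve three constants:
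\[
\beta=\frac{\gamma q\eta_1}{\mu}\bigl(L_{\max}+\gamma L^2q\eta_1^2\bigr),\qquad
\delta=\frac{\gamma^2L^2q\eta_1\eta_2\tau}{\mu},\qquad
\zeta=\frac{\beta L^2}{\mu}.
\]
Note that $\gamma\mu\le\beta\mu\le\zeta$.

\subsection{Difficulties}

\noindent\textbf{Gradients at different points:} Inequality~\eqref{eq:sc} needs all blocks of the gradient at one point, whereas step-by-step descent gives each block at a different point. The convexity inequality $f(w_t)-f(z)\le\langle\nabla f(w_t),w_t-z\rangle$ involves one gradient only, so it leaves nothing to transfer.

\smallskip
\noindent\textbf{Correlation with the noise:} The gradient $\nabla f(w_t)$ depends on the samples just drawn, so its inner product with their noise need not have mean zero. We choose $z$ to contain all this noise already. The difference $w_t-z$ then consists of the conditional means $b_u$ alone.

\smallskip
\noindent\textbf{Iterates inside an epoch:} The variance of SVRG and SAGA depends on the error at every iteration. We choose the window by looking backward from an arbitrary time $t$, which bounds all these errors directly.

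\subsection{AFSGD-VP}

\begin{theorem}\label{thm:sgd}
Under Assumption~\ref{a:G}, AFSGD-VP satisfies, for every $\gamma>0$ and $t\ge0$,
\begin{equation}\label{eq:sgd}
e_t\le(1+\gamma\mu)^{-\upsilon(t)}e_0+(\beta+\delta)G .
\end{equation}
Moreover, $e_t\le\epsilon$ whenever
\begin{equation}\label{eq:gamma}
\gamma=\frac{-L_{\max}+\sqrt{L_{\max}^2+\dfrac{2\mu\epsilon L^2(q\eta_1^2+\eta_2\tau)}{G\eta_1q}}}{2L^2(q\eta_1^2+\eta_2\tau)}
\qquad\text{and}\qquad
\upsilon(t)\ge\frac2{\gamma\mu}\log\frac{2e_0}{\epsilon}.
\end{equation}
\end{theorem}

\begin{remark}
The second assertion is exactly the AFSGD-VP theorem of \citet{gu2020}. As $\epsilon\to0$, the learning rate in~\eqref{eq:gamma} has order $\epsilon$, so the epoch bound is $\mathcal{O}(\epsilon^{-1}\log\frac1\epsilon)$. The order $\epsilon^{-1/2}\log\frac1\epsilon$ mentioned in a remark there does not follow from~\eqref{eq:gamma}, and we do not claim it.
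\end{remark}

\subsection{AFSVRG-VP}

\begin{theorem}\label{thm:svrg}
Let $\zeta\le1/32$, and let every inner loop of AFSVRG-VP complete at least $\log(1/4)/\log(1-\gamma\mu/2)$ epochs. Suppose that either
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Assumption~\ref{a:G} holds and $8\delta G\le(1-16\zeta)\epsilon$, or
\item $\delta\le\beta/32$.
\end{enumerate}
Then $\E f(w^S)-f(w^*)\le\epsilon$ whenever $S\ge\log\frac{2(f(w^0)-f(w^*))}{\epsilon}\big/\log\frac43$.
\end{theorem}

\begin{remark}
The hypotheses of \citet{gu2020} imply case (i), as we check in Appendix~D. In the presence of delays, they force $\gamma=\mathcal{O}(\sqrt\epsilon)$. Case (ii) holds for all small $\gamma$, independently of $\epsilon$, because $\delta/\beta\le\gamma L^2\eta_2\tau/L_{\max}$. It therefore gives a total of $\mathcal{O}(\log\frac1\epsilon)$ epochs.
\end{remark}

\subsection{AFSAGA-VP}

\begin{theorem}\label{thm:saga}
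Let $\zeta\le1/40$ and $\gamma\mu\le1/l$. Then AFSAGA-VP satisfies
\[
e_t\le2\Bigl(1-\frac{\gamma\mu}4\Bigr)^{\upsilon(t)}e_0+F\qquad(t\ge0)
\]
in each of the following cases:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Assumption~\ref{a:G} holds and $F=36\delta G$;
\item $\delta\le\beta/9$, $\gamma\mu\tau\le1$ and $F=0$.
\end{enumerate}
\end{theorem}

\begin{remark}
The printed AFSAGA-VP theorem of \citet{gu2020} is not invariant under rescaling $f$, and it can fail for large $\mu$. Appendix~D shows that case (i) implies it with the printed constants when $\mu\le5$, and for every $\mu$ once two slips in those constants are corrected. Case (ii) gives $\mathcal{O}(\log\frac1\epsilon)$ epochs at a fixed learning rate.
\end{remark}

\section{Conclusion}

We gave a short proof of the convergence guarantees for AFSGD-VP and its SVRG and SAGA variants. Once the noise of a window has been applied, the rest of the window is an inexact implicit gradient step, which convexity controls in one line. The three algorithms then differ only in how the second moments of their updates are bounded.

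\section*{Appendix}

\subsection*{Appendix A: Proof of Theorem~\ref{thm:sgd}}

We measure the perturbation at iteration $t$ by
\[
n_t=\beta m_t+r_t,\qquad\text{where}\quad m_t=\E\|v_t\|^2,\quad r_t=\frac{q\eta_1L^2}{\mu}\,\E\|w_t-\hw_t\|^2 .
\]
Different blocks are orthogonal. So, if no worker occurs more than $\eta$ times in a set $J$ of iterations, Cauchy--Schwarz within each block gives
\begin{equation}\label{eq:cs}
\E\Bigl\|\sum_{u\in J}v_u\Bigr\|^2\le\eta\sum_{u\in J}m_u .
\qquad\text{In particular,}\quad r_t\le\delta\max_{u\in D(t)}m_u .
\end{equation}
A maximum over the empty set is zero. The following lemma holds for all three algorithms.

\begin{lemma}\label{lem:window}
If $\upsilon(t)=0$, then $e_t\le e_0+\gamma\mu\max_{u<t}n_u$. If $\upsilon(t)\ge1$, then there is $p<t$ with $\upsilon(p)\ge\upsilon(t)-1$ and
\[
(1+\gamma\mu)\,e_t\le e_p+\gamma\mu\max_{p\le u<t}n_u .
\]
\end{lemma}

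\begin{proof}
We use the window $W=\{p,\dots,t-1\}$. If $\upsilon(t)=0$, take $p=0$, so that $W\subseteq K(0)$. Otherwise take the largest $p$ for which every worker occurs in $W$. The last completed epoch starts no later than $p$, so $\upsilon(p)\ge\upsilon(t)-1$. Also, $W\setminus\{p\}$ misses worker $\psi(p)$ and hence lies in $K(p+1)$. In both cases no worker occurs more than $\eta_1$ times in $W$, and $|W|\le q\eta_1$. All sums below are over $W$.

\emph{Apply the noise first.} Set $z_p=w_p$ and $z_{u+1}=z_u-\gamma(v_u-b_u)$. Each increment lies in one block and has conditional mean zero, and $\E\|v_u-b_u\|^2\le m_u$. Thus~\eqref{eq:sm} gives
\begin{equation}\label{eq:noise}
\E f(z_t)\le\E f(w_p)+\frac{\gamma^2L_{\max}}2\sum_u m_u .
\end{equation}

\emph{Apply the rest in one step.} Since $w_t=z_t-\gamma\sum_u b_u$,
\begin{equation}\label{eq:drift}
f(w_t)-f(z_t)\overset{(a)}{\le}-\gamma\sum_u\langle\nabla_{\psi(u)}f(w_t),b_u\rangle
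\overset{(b)}{\le}\frac\gamma2\sum_u\Bigl(L^2\|w_t-\hw_u\|^2-\|\nabla_{\psi(u)}f(w_t)\|^2\Bigr),
\end{equation}
where (a) is convexity, and (b) uses $-2\langle g,b\rangle\le\|g-b\|^2-\|g\|^2$ and Assumption~\ref{a:sm}.

Splitting $w_t-\hw_u$ at $w_u$ and using~\eqref{eq:cs} gives $\frac12\E\|w_t-\hw_u\|^2\le\gamma^2\eta_1\sum_jm_j+\E\|w_u-\hw_u\|^2$. Adding~\eqref{eq:noise} to the expectation of~\eqref{eq:drift}, we obtain
\begin{align*}
e_t-e_p+\frac\gamma2\sum_u\E\|\nabla_{\psi(u)}f(w_t)\|^2
&\le\sum_u\Bigl[\gamma^2\bigl(L_{\max}+\gamma L^2q\eta_1^2\bigr)m_u+\gamma L^2\,\E\|w_u-\hw_u\|^2\Bigr]\\
&=\frac{\gamma\mu}{q\eta_1}\sum_un_u\ \le\ \gamma\mu\max_{u\in W}n_u .
\end{align*}
The gradient term on the left is nonnegative. If every worker occurs in $W$, it is at least $\frac\gamma2\E\|\nabla f(w_t)\|^2\ge\gamma\mu e_t$, by~\eqref{eq:sc}.
\end{proof}

Suppose that $n_u\le N$ for all $u<t$, and that $N,Z\ge0$ satisfy $e_0+\gamma\mu N\le N+Z$. The two cases of the lemma then give $e_t-N\le Z$ and $e_t-N\le(e_p-N)/(1+\gamma\mu)$, respectively. By induction on $t$,
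\begin{equation}\label{eq:track}
e_t\le N+(1+\gamma\mu)^{-\upsilon(t)}Z .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
Put $N=(\beta+\delta)G$. The learning rate in~\eqref{eq:gamma} is the positive root of the quadratic equation $N=\epsilon/2$. If $\gamma\mu>1$, then~\eqref{eq:sc} gives $e_t\le qG/(2\mu)\le\beta G\le N$, and both claims follow.

Let $\gamma\mu\le1$. Since $m_u\le G$, we have $n_u\le N$ by~\eqref{eq:cs}. So~\eqref{eq:track} applies with $Z=e_0$, which is~\eqref{eq:sgd}. Under~\eqref{eq:gamma}, the first term of~\eqref{eq:sgd} is at most $\exp(-\gamma\mu\,\upsilon(t)/2)\,e_0\le\epsilon/2$.
\end{proof}

\subsection*{Appendix B: Proof of Theorem~\ref{thm:svrg}}

We first record the usual second-moment bounds, which serve both SVRG and SAGA. With $\ell=\psi(t)$, and with the table as it stands before iteration $t$, let
\[
h_t=\E\|\nabla_\ell f_{i_t}(\hw_t)-\nabla_\ell f_{i_t}(w^*)\|^2,\qquad
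H_t=\E\|\alpha_{i_t}^\ell-\nabla_\ell f_{i_t}(w^*)\|^2 .
\]

\begin{lemma}\label{lem:moment}
We have $m_t\le2h_t+2H_t$ and $\beta h_t\le4\zeta e_t+2\zeta r_t$. If the table of worker $\psi(t)$ holds the gradients at $w_0$, then $\beta H_t\le2\zeta e_0$. Under Assumption~\ref{a:G}, $r_t\le4\delta G$.
\end{lemma}

\begin{proof}
For any fixed vectors $g_1,\dots,g_l$ with sum zero,
\[
v_t=\bigl(\nabla_\ell f_{i_t}(\hw_t)-g_{i_t}\bigr)-\Bigl(\alpha_{i_t}^\ell-g_{i_t}-\frac1l\sum_i(\alpha_i^\ell-g_i)\Bigr).
\]
Centering does not increase a second moment. So the choice $g_i=\nabla_\ell f_i(w^*)$ gives $m_t\le2h_t+2H_t$. Under Assumption~\ref{a:G}, the choice $g_i=0$ gives $m_t\le4G$ for all $t$, whence $r_t\le4\delta G$ by~\eqref{eq:cs}. Next, smoothness, \eqref{eq:sc} and $\beta\mu\le\zeta$ give
\[
\beta h_t\le2\beta L^2\bigl(\E\|w_t-w^*\|^2+\E\|w_t-\hw_t\|^2\bigr)\le4\zeta e_t+2\zeta r_t .
\]
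Likewise, a table evaluated at $w_0$ has $\beta H_t\le\beta L^2\,\E\|w_0-w^*\|^2\le2\zeta e_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:svrg}]
We show that an inner loop starting with $e_0\le\frac\epsilon2+Y$, where $Y\ge\frac23\epsilon$, ends with error at most $\frac\epsilon2+\frac34Y$. The theorem follows by taking $Y=\frac\epsilon2(\frac43)^{S-s}$ in loop $s=0,\dots,S-1$.

Put $N=\frac12(\epsilon+Y)\le\frac54Y$ and $Z=\frac34Y$. Since $\gamma\mu\le\zeta\le\frac1{32}$, we have $e_0+\gamma\mu N\le N+Z$. We prove $n_t\le N$ by induction. If this holds before time $t$, then~\eqref{eq:track} gives $e_t\le\frac\epsilon2+\frac54Y$. Moreover,
\[
(1+4\zeta)r_t\le
\begin{cases}
(1+4\zeta)(1-16\zeta)\frac\epsilon2\le(1-12\zeta)\frac\epsilon2&\text{in case (i), by Lemma~\ref{lem:moment},}\\[3pt]
\frac98\cdot\frac\delta\beta N\le\frac1{16}Y&\text{in case (ii), by~\eqref{eq:cs}.}
\end{cases}
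\]
In either case, Lemma~\ref{lem:moment} closes the induction:
\[
n_t\le8\zeta e_t+4\zeta e_0+(1+4\zeta)r_t\le\frac\epsilon2+\Bigl(14\zeta+\frac1{16}\Bigr)Y\le N .
\]
At the end of the loop, $(1+\gamma\mu)^{-\upsilon(t)}\le(1-\gamma\mu/2)^{\upsilon(t)}\le\frac14$. So~\eqref{eq:track} gives $e_t\le N+\frac14Z\le\frac\epsilon2+\frac34Y$.
\end{proof}

\subsection*{Appendix C: Proof of Theorem~\ref{thm:saga}}

\begin{proof}
Let $\theta=1-\gamma\mu/4$ and $B_t=2\theta^{\upsilon(t)}e_0+F$. This sequence is nonincreasing, and
\begin{equation}\label{eq:B}
\theta B_u\le B_t\qquad\text{whenever }\upsilon(u)\ge\upsilon(t)-1 .
\end{equation}
We prove by induction on $t$ that
\[
e_t\le B_t,\qquad \beta h_t\le\tfrac19B_t,\qquad \beta H_t\le\tfrac16B_t,\qquad n_t\le\tfrac23B_t .
\]
Assume these bounds at all earlier times, and recall that $\gamma\mu\le\zeta\le\frac1{40}$.

\emph{The error.} If $\upsilon(t)=0$, Lemma~\ref{lem:window} gives $e_t\le e_0+\frac23\gamma\mu B_0\le B_0=B_t$. Otherwise, together with~\eqref{eq:B}, it gives
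\[
e_t\le\frac{1+\frac23\gamma\mu}{1+\gamma\mu}\,B_p\le\theta B_p\le B_t .
\]

\emph{The new gradient.} We have $r_t\le\frac19B_t$. In case (i), this is because $r_t\le4\delta G=F/9$. In case (ii), \eqref{eq:cs} gives $r_t\le\frac19\max_{u\in D(t)}n_u\le\frac19\cdot\frac23\theta^{-\tau}B_t$, and $\theta^\tau\ge1-\gamma\mu\tau/4\ge\frac34$. Lemma~\ref{lem:moment} now yields $\beta h_t\le(4+\frac29)\zeta B_t\le\frac19B_t$.

\emph{The table.} If $t$ is the first iteration of worker $\psi(t)$, then $\upsilon(t)=0$ and $\beta H_t\le2\zeta e_0\le\frac16B_t$. Otherwise let $u$ be its previous iteration. No complete epoch lies strictly between $u$ and $t$, so~\eqref{eq:B} applies. Iteration $u$ overwrote each entry with probability $1/l$, independently of the past. Hence
\[
\beta H_t=\Bigl(1-\frac1l\Bigr)\beta H_u+\frac1l\,\beta h_u
\le\Bigl(1-\frac1{3l}\Bigr)\frac{B_u}6\le\frac{\theta B_u}6\le\frac{B_t}6,
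\]
where the second inequality uses $\gamma\mu\le1/l$.

Finally, $n_t\le2\beta h_t+2\beta H_t+r_t\le(\frac29+\frac13+\frac19)B_t=\frac23B_t$.
\end{proof}

\subsection*{Appendix D: Comparison with the Original Conditions}

This appendix translates the hypotheses of \citet{gu2020} into ours.

\medskip
\noindent\textbf{AFSVRG-VP.} They set $C=\frac{\gamma^2}2(L_{\max}+\gamma L^2q\eta_1^2)$ and $\rho=\frac{\gamma\mu}2-\frac{16L^2\eta_1qC}\mu$, and require
\[
\rho>0,\qquad\frac{8L^2\eta_1qC}{\rho\mu}\le\frac12,\qquad
\gamma^3\Bigl[\Bigl(\frac12+\frac{2C}\gamma\Bigr)\eta_2\tau+\frac{4C}\gamma\eta_1^2q\Bigr]\frac{\eta_1qL^2G}\rho\le\frac\epsilon8 .
\]
(Their statement misprints the first condition as $\rho<0$; their proof has $\rho>0$.) We have $L^2\eta_1qC/\mu=\gamma\mu\zeta/2$, so $\rho=\frac{\gamma\mu}2(1-16\zeta)$ and the second condition says that $\zeta\le1/32$. Keeping only $\frac12\eta_2\tau$ in the square brackets gives $8\delta G\le(1-16\zeta)\epsilon$. Their inner epoch bound $\log(1/4)/\log(1-\rho)$ is at least ours, and their bound on $S$ is the same. So Theorem~\ref{thm:svrg}(i) contains their theorem.

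\medskip
\noindent\textbf{AFSAGA-VP.} In our notation their constants satisfy
\[
c_1=2\gamma\mu^2\zeta,\qquad c_2=\frac{2\eta_1c_1}l,\qquad
c_0\ge\tfrac12\gamma^4L^2q\eta_1\eta_2\tau G=\tfrac12\gamma^2\mu\delta G .
\]
Put $A=\gamma\mu^2/4-2c_1-c_2$. They take $\rho\in(1-1/l,1)$, and their proof also assumes $\rho>1-\gamma\mu/4$. Their hypotheses include the following three, of which the last is their epoch bound:
\begin{gather}
c_2+c_1\Bigl(2+\frac1{1-(1-1/l)/\rho}\Bigr)\le\frac{\gamma\mu^2}4,\label{eq:D1}\\
\frac{4c_0}{\gamma\mu(1-\rho)A}\le\frac\epsilon2,\qquad\quad
\frac{2\rho-1+\gamma\mu/4}{\rho-1+\gamma\mu/4}\cdot\frac{\rho^{\upsilon(t)}e_0}{A}\le\frac\epsilon2 .\label{eq:D2}
\end{gather}
The fraction on the left of~\eqref{eq:D1} is at least $l$. Hence $A>0$ and $8\zeta(l+2+2/l)\le1$. This gives $\zeta\le1/40$ and $\gamma\mu\le1/l$, so Theorem~\ref{thm:saga}(i) applies. From~\eqref{eq:D2} and $1-\rho<\gamma\mu/4$ we get
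\[
\frac{16c_0}{\gamma^2\mu^2A}\le\frac\epsilon2,\qquad
\frac1A\Bigl(1-\frac{\gamma\mu}4\Bigr)^{\upsilon(t)}e_0\le\frac\epsilon2 .
\]
Their conclusion $e_t\le\epsilon$ therefore follows as soon as
\begin{equation}\label{eq:D3}
A\le\frac12\qquad\text{and}\qquad\frac{16c_0}{\gamma^2\mu^2A}\ge36\delta G .
\end{equation}

\emph{The printed constants.} Here $A\le\gamma\mu^2/4\le\mu/160$, so the last fraction is at least $1280\,\delta G/\mu^2$. Thus~\eqref{eq:D3} holds when $\mu\le5$. This normalization can always be arranged without changing the iterates, by dividing the $f_i$ and multiplying $\gamma$ by the same constant.

\emph{The corrected constants.} Their derivation produces $2A/L$ where~\eqref{eq:D2} has $A$; the factor $2/L$ is lost in the last step. It also produces the displayed term of $c_0$ with $\gamma^3$, which is later copied as $\gamma^4$. After both corrections, the constants in~\eqref{eq:D2} satisfy $A\le\gamma\mu/2$ and $c_0\ge\frac12\gamma\mu\delta G$. The last fraction in~\eqref{eq:D3} is then at least $16\delta G/(\gamma\mu)^2$, so~\eqref{eq:D3} holds for every $\mu$.

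\emph{Some normalization or correction is necessary.} Take $q=l=\eta_1=1$, $\tau=\eta_2=0$, $f(w)=\mu w^2/2$ and $w_0=1$. Let $L=L_{\max}=\mu$, $G=\mu^2$, $\gamma=1/(100\mu)$, $\rho=799/800$ and $\epsilon=\mu/4$. The printed conditions that do not involve $\epsilon$ all hold, and the printed $c_0$ and $A$ are fixed positive multiples of $\mu$. So the left sides in~\eqref{eq:D2} do not depend on $\mu$, and for large $\mu$ both inequalities hold at $t=0$. Yet $e_0=\mu/2>\epsilon$.

\begin{thebibliography}{99}

\bibitem[Beck and Tetruashvili(2013)]{beck2013}
A.~Beck and L.~Tetruashvili. On the convergence of block coordinate descent type methods. \emph{SIAM Journal on Optimization}, 23(4), 2013.

\bibitem[Cai et~al.(2023)]{cai2023}
X.~Cai, C.~Song, S.~J. Wright, and J.~Diakonikolas. Cyclic block coordinate descent with variance reduction for composite nonconvex optimization. In \emph{ICML}, 2023. arXiv:2212.05088.

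\bibitem[Chen et~al.(2020)]{chen2020}
T.~Chen, X.~Jin, Y.~Sun, and W.~Yin. VAFL: a method of vertical asynchronous federated learning. arXiv:2007.06081, 2020.

\bibitem[Defazio et~al.(2014)]{defazio2014}
A.~Defazio, F.~Bach, and S.~Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. In \emph{NIPS}, 2014.

\bibitem[Durmus et~al.(2019)]{durmus2019}
A.~Durmus, S.~Majewski, and B.~Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. \emph{Journal of Machine Learning Research}, 20, 2019.

\bibitem[Feyzmahdavian and Johansson(2023)]{feyz2023}
H.~R. Feyzmahdavian and M.~Johansson. Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees. \emph{Journal of Machine Learning Research}, 24, 2023. arXiv:2109.04522.

\bibitem[Gu et~al.(2020)]{gu2020}
B.~Gu, A.~Xu, Z.~Huo, C.~Deng, and H.~Huang. Privacy-preserving asynchronous federated learning algorithms for multi-party vertically collaborative learning. arXiv:2008.06233, 2020.

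\bibitem[Hofmann et~al.(2015)]{hofmann2015}
T.~Hofmann, A.~Lucchi, S.~Lacoste-Julien, and B.~McWilliams. Variance reduced stochastic gradient descent with neighbors. In \emph{NIPS}, 2015.

\bibitem[Johnson and Zhang(2013)]{johnson2013}
R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In \emph{NIPS}, 2013.

\bibitem[Mania et~al.(2017)]{mania2017}
H.~Mania, X.~Pan, D.~Papailiopoulos, B.~Recht, K.~Ramchandran, and M.~I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. \emph{SIAM Journal on Optimization}, 27(4), 2017.

\bibitem[Mishchenko et~al.(2020)]{mishchenko2020}
K.~Mishchenko, A.~Khaled, and P.~Richt\'arik. Random reshuffling: Simple analysis with vast improvements. In \emph{NeurIPS}, 2020. arXiv:2006.05988.

\bibitem[Sun et~al.(2017)]{sun2017}
T.~Sun, R.~Hannah, and W.~Yin. Asynchronous coordinate descent under more realistic assumptions. In \emph{NIPS}, 2017. arXiv:1705.08494.

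\bibitem[Tran and Vicente(2026)]{tran2026}
T.~H. Tran and L.~N. Vicente. Stochastic block coordinate and function alternation for multi-objective optimization and learning. arXiv:2605.12432, 2026.

\bibitem[Xu and Yin(2015)]{xu2015}
Y.~Xu and W.~Yin. Block stochastic gradient iteration for convex and nonconvex optimization. \emph{SIAM Journal on Optimization}, 25(3), 2015. arXiv:1408.2597.

\bibitem[Zhang et~al.(2021)]{zhang2021}
Q.~Zhang, B.~Gu, C.~Deng, and H.~Huang. Secure bilevel asynchronous vertical federated learning with backward updating. In \emph{AAAI}, 2021. arXiv:2103.00958.

\bibitem[Zhu et~al.(2026)]{zhu2026}
F.~Zhu, R.~W. Heath~Jr., and A.~Mitra. A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms. arXiv:2602.05304, 2026.

\end{thebibliography}

\end{document}
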